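# Differentially private causal graph discovery at the optimal rate for every profile of edge strengths

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal graph discovery infers a graph on $d$ variables from $n$ observational records, and differential privacy limits what the published graph reveals about any one record. We determine how many records this takes. The answer depends on the whole histogram of edge strengths through one integral, which we call its *resistance*. Up to logarithmic factors in $n$, an edge of strength $\lambda$ can be found with probability $\min\{1,n^2\epsilon^2R(\lambda)\}$, where $R(\lambda)$ is the resistance between $0$ and $\lambda$. We prove the lower bound for every histogram, even against algorithms that know it. Our algorithm, `Valley-PC`, does not know the histogram and does not assume faithfulness. For sparse Gaussian models with bounded in-degree and fixed $\epsilon$, it reaches the minimax F1-score of all histograms simultaneously, using a polylogarithmic factor more records. The resulting sample sizes range from $\operatorname{polylog} d$ to $\sqrt d$, and every exponent in between occurs.

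## 1 Introduction

Causal graph discovery asks which of $d$ observed variables influence each other directly. The PC algorithm [1] answers by deleting a pair from the complete graph whenever some conditioning set makes it look independent. On sparse graphs, it finds the edges of constant strength from $O(\log d)$ records [2]. This is why it is used when variables outnumber participants, as in genomics.

The records in such studies are sensitive, so one would like to publish the graph with differential privacy. The basic question is *whether the logarithmic sample size survives, and what replaces it when it does not*.

**State-of-the-art.** `EM-PC` [3], `Priv-PC` [4] and `CURATE` [5] are private versions of PC. None comes with an optimal sample size. `Priv-PC`, due to Wang, Pang and Song, spends budget on every deletion. A sparse graph requires $\Theta(d^2)$ deletions, so its noise grows linearly in $d$.

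General tools do better. Private selection finds $s$ edges from about $\sqrt s$ records [6]. If no edge is weak, stability arguments need only about $\log d$ [7, 8]. However, margin assumptions of this kind are restrictive in causal models [9].

Wang, Pang and Song explain the accuracy of their method by an empirical remark: dependence scores tend to form two peaks, with the threshold in the valley between them. This raises a precise question. *How deep and how wide must the valley be?*

**Proposed solution.** Let $\nu$ be the multiset of edge strengths, and let $\nu[a,b]$ count those in $[a,b]$. The resistance below $\lambda$ at resolution $\sigma$ is

$$R_\sigma(\lambda)=\int_\sigma^{\lambda-\sigma}\frac{\sigma\,dt}{\nu[t-\sigma,t+\sigma]}. \tag{1}$$

It is the electrical resistance of a wire whose thickness at $t$ is the density of edges of strength $t$. A sparsely populated range has high resistance, and several valleys add up in series.

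We show that the attainable detection probability of an edge of strength $\lambda$ is

$$\min\{1,\ n^2\epsilon^2R_\sigma(\lambda)\},\qquad \sigma\approx n^{-1/2},$$

up to logarithmic factors in $n$, once $n\gtrsim\epsilon^{-4}$. One algorithm achieves this for all edges at once (Theorem 2), and no algorithm with few false edges does better (Theorem 4). Table 1 lists some consequences.

| Edge strengths | Goal | Records, up to logarithms |
|---|---|---|
| None below $\lambda$ | Exact skeleton | $k/\lambda^2+1/(\lambda\epsilon)$ suffice |
| At most $w\ge1$ below $\lambda$ | All edges of strength $\ge\lambda$, none false | $k/\lambda^2+\sqrt w/(\lambda\epsilon)$ suffice |
| Fraction $\asymp t^\gamma$ below $t$, $\gamma\le2$ | Constant F1 | $d^{1/2}$, tight |
| Fraction $\asymp t^\gamma$ below $t$, $\gamma>2$ | Constant F1 | $d^{2/(\gamma+2)}$, tight |

*Table 1: Gaussian models of in-degree $k$. The last two rows have $\Theta(d)$ edges and fixed $k,\epsilon$. Without privacy they need only $O(\log d)$ records.*

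The algorithm first *surveys* the histogram of scores privately. It then *examines* each pair by tossing one coin whose bias increases with the score. The bias rises quickly where the histogram is thin and slowly where it is thick.

The lower bound exchanges the weights of two edges of nearly equal strength. This leaves the histogram unchanged, and a private algorithm can react to only a few such exchanges.

**Independence tests in Valley-PC.** Any test of bounded sensitivity can be used. We give a version of conditional Kendall's $\tau$ with sensitivity $12/n$ for Gaussian data of unknown mean and scale. Numerical data was left as future work in [4]. We also cover categorical data and black-box tests.

## 2 Preliminaries

Throughout, $0<\epsilon\le1$, $0<\delta<1$ and $k\ge1$. The letters $c,C$ denote positive constants that may change from line to line.

### 2.1 Differential Privacy

Two datasets are neighbors if they differ by replacing one record. The sensitivity of a statistic is its largest change between neighbors.

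**Definition 1.** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-differentially private if $\Pr[\mathcal A(D)\in E]\le e^\epsilon\Pr[\mathcal A(D')\in E]+\delta$ for all neighbors $D,D'$ and all events $E$.

We use three facts about the Rényi divergence $D_\alpha$ of order $\alpha>1$ [10].

- It adds over independent coordinates.
- For two Gaussians with covariance $vI$ and means at distance $r$, it equals $\alpha r^2/(2v)$.
- For every event $E$ and every $L>0$,

$$P(E)\le \exp\Big(D_\alpha(P\|Q)+\frac{L}{\alpha-1}\Big)Q(E)+e^{-L}. \tag{2}$$

### 2.2 Causal Graph Discovery

Privacy must hold on all datasets. For utility, the records are i.i.d. from a distribution that is Markov to a directed acyclic graph (DAG) with $d$ vertices, $s$ edges and in-degree at most $k$. Any two non-adjacent variables are then independent given at most $k$ others, namely the parents of the later one in a topological order. Gaussian models are assumed non-degenerate.

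As in [4], our main target is the skeleton, the graph with directions removed. An output with TP true edges and FP false edges has

$$\mathrm{F1}=\frac{2\,\mathrm{TP}}{s+\mathrm{TP}+\mathrm{FP}}.$$

### 2.3 Conditional Independence Test

**Definition 2.** A test consists of statistics $T_{ij|S}(D)\in[0,1]$ and population values $\tau_{ij|S}\in[0,1]$, where $\tau_{ij|S}=0$ whenever $X_i$ and $X_j$ are independent given $X_S$. The *score* and the *strength* of a pair $e=\{i,j\}$ are

$$x_e=\min_{|S|\le k}T_{ij|S}(D),\qquad \lambda_e=\min_{|S|\le k}\tau_{ij|S},$$

where $S$ excludes $i$ and $j$. The scores are *$h$-accurate* if $|x_e-\lambda_e|\le h$ for all $e$.

Non-adjacent pairs have strength $0$. Uniform bounds on the sensitivity and error of the statistics carry over to the scores.

**Definition 3.** The *profile* $\nu$ is the multiset of strengths of the $s$ edges. Its *resistance* is given by (1), with $1/0=\infty$ and with $R_\sigma(\lambda)=0$ for $\lambda\le2\sigma$.

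## 3 Differentially Private Causal Graph Discovery

We first give a mechanism for an arbitrary family of claims. We then apply it to edges and orientations, and finally supply the tests.

### 3.1 Survey-and-examine Mechanism

Consider $K$ claims with scores $x_e\in[0,1]$ of sensitivity $\Delta$ and strengths $\lambda_e\in[0,1]$. False claims have strength $0$, and $\nu$ is the multiset of strengths of the true ones.

Suppose claim $e$ is reported with probability $1-\exp(-\psi(x_e)^2)$. The privacy cost is then roughly $\Delta^2\sum_e\psi'(x_e)^2$. This is the energy of a voltage $\psi$ along the wire, so we can afford to raise $\psi$ where few scores lie. Algorithm 1 finds those places privately.

> **Algorithm 1: Survey-and-examine.**
>
> **Input:** scores $x_1,\dots,x_K$, sensitivity $\Delta$, width $h\le1/4$, privacy parameters $\epsilon,\delta$.
>
> 1. Let $m=\lceil1/h\rceil$, $L=\ln(16Km/\delta)$ and $\rho=\epsilon^2/(800L)$. Let $I_j=[(j-1)h,jh)$. Let $Y$ denote a Laplace variable of scale $h/L$.
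> 2. *Survey.* For $j=3,\dots,m$, draw independent $\xi_j\sim\mathcal N(0,1/(2L))$ and set
> $$H_j=\sum_e\Pr_Y[x_e+Y\in I_j],\qquad \tilde H_j=H_j\exp(1+\xi_j).$$
> 3. Set $\mu_0=\mu_1=\mu_2=e^{-L}$. For $j=3,\dots,m$, set
> $$\mu_j=\min\Big\{4L,\ \mu_{j-1}+\frac{\rho h^2}{2L\Delta^2\tilde H_j}\Big\}.$$
> 4. Let $g$ interpolate the values $g(jh)=\sqrt{\mu_j}$ linearly, extended as a constant on each side of $[0,mh]$. Let $\psi(x)=\mathbb E_Y\,g(x+Y)$.
> 5. *Examine.* Report each claim $e$ independently with probability $1-\exp(-\psi(x_e)^2)$.

The width must satisfy

$$h^3\ge L^3\Delta^2/\rho. \tag{3}$$

**Theorem 1.** *Under (3), Algorithm 1 is $(\epsilon,\delta)$-differentially private.*

The survey is a Gaussian mechanism applied to the numbers $\ln H_j$. With high probability it overestimates every $H_j$, and step 3 then keeps the energy below $2\rho$. The proof is in Appendix A.

**Result Utility.** A single run serves every strength at once. The proof of the next theorem is in Appendix B.

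**Theorem 2 (Error bound).** *Assume (3), and fix a dataset on which the scores are $h$-accurate. With probability at least $1-\delta$ over the survey, the examine step satisfies the following.*

- *The probability that it reports any false claim is at most $\delta$.*
- *It misses each true claim $e$ with probability at most*

$$\exp\Big(-\min\Big\{L,\ \frac{c\,\epsilon^2R_{3h}(\lambda_e)}{L^2\Delta^2}\Big\}\Big).$$

No independence among the scores is needed.

### 3.2 Valley-PC Algorithm

`Valley-PC` computes the scores of the $K=\binom d2$ pairs and passes them to Algorithm 1. The width $h$ is chosen to satisfy (3) and to exceed the sampling error of the test. For the Gaussian test below, $\Delta=12/n$ and the sampling error is about $\sqrt{k/n}$. It is the larger of the two requirements once $n$ exceeds $\epsilon^{-4}$ by a polylogarithmic factor.

If only strengths above a given $\lambda$ matter, we can use the scores $\min\{1,x_e/\lambda\}$ with $h=1/12$.

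**Corollary 1.** *Consider a Gaussian model with at most $w\ge0$ edges of strength below $\lambda$. With the test of Theorem 3(a) and $L=O(1+\log(d/\delta))$, suppose*

$$n\ge C\Big(\frac{kL}{\lambda^2}+\frac{L^{3/2}\sqrt{w+L}}{\lambda\epsilon}\Big).$$

*Then, with probability at least $1-4\delta$, the rescaled algorithm reports every edge of strength at least $\lambda$ and no false edge.*

**Orientation.** Suppose the skeleton has been recovered exactly. For each triple $i-j-l$ with $i,l$ non-adjacent, consider the claim $i\to j\leftarrow l$. Give it the score $\min T_{il|S}$, taken over $S\ni j$ with $|S|\le k$.

If the claim is false, every set that separates $i$ from $l$ in the DAG contains $j$, so its strength is $0$. A second run of Algorithm 1 therefore finds v-structures with the guarantee of Theorem 2. If all edges and v-structures have strength at least $\lambda$, the sample size of Corollary 1 with $w=0$ yields the whole Markov equivalence class [11]. Each run uses half of the budget.

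### 3.3 Independence Tests in Valley-PC

**Theorem 3.** *The following tests exist. Each accuracy bound holds with probability at least $1-\delta$.*

*(a) For Gaussian data with partial correlations $r_{ij|S}$, there is a test with $\tau_{ij|S}=\frac2\pi|\arcsin r_{ij|S}|$, sensitivity $12/n$, and accuracy $C\sqrt{k\ln(d/\delta)/n}$.*

*(b) For variables with at most $\ell$ values, let $\tau_{ij|S}$ be the total variation distance between $P_{ijS}$ and $P_SP_{i|S}P_{j|S}$. There is a test with sensitivity $4/n$ and accuracy $C\sqrt{(\ell^{k+2}+k\ln(d/\delta))/n}$.*

*(c) Take any conditional independence test that has level $a$ on $\lfloor n/B\rfloor$ records, and let $\tau_{ij|S}=(\Pr[\text{reject}]-a)_+$. There is a test with sensitivity $1/B$ and accuracy $C\sqrt{k\ln(d/\delta)/B}$.*

The value in (a) is the magnitude of Kendall's $\tau$ between $X_i$ and $X_j$ given $X_S$. We use it as the strength in all Gaussian statements. Part (c) is subsample-and-aggregate [12], and it covers permutation-calibrated G-tests and $\chi^2$-tests. The proofs are in Appendix C.

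## 4 Evaluation

Our evaluation is mathematical. We compare `Valley-PC` with all private algorithms, including those designed for a single profile.

### 4.1 Setup

Fix any DAG and a linear model $X_j=\sum_i\beta_{ij}X_i+Z_j$ with independent standard normal noise. Choose $s+1$ edges with distinct heads, and call them *slots*. The other weights are fixed.

Let $\nu=\{\lambda_1,\dots,\lambda_s\}$ be any multiset in $(0,1/2]$, and put $\lambda_0=0$. Assign the labels $0,\dots,s$ to the slots by a uniformly random bijection $\omega$. Slot $\omega(e)$ gets weight $\tan(\pi\lambda_e/2)$. An isolated edge with this weight has strength exactly $\lambda_e$.

We assume that the tail of every slot has variance at most $V$ under every assignment. The algorithm may know everything except $\omega$. Let $\varphi_e$ be the probability that it reports slot $\omega(e)$, averaged over $\omega$. In particular, $\varphi_0$ is its probability of reporting an absent edge.

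### 4.2 Utility

**Theorem 4 (Lower bound).** *There are constants $c_0,C$, depending only on $V$, with the following property. Let $\zeta=(\epsilon/d)^4$, $\delta\le\zeta$, $n\ge C\ln(d/\epsilon)$ and $\sigma=c_0/\sqrt{n\ln(d/\epsilon)}$. Every $(\epsilon,\delta)$-differentially private algorithm on $n$ records satisfies, for every $e$,*

$$\varphi_e\le C\,n^2\epsilon^2R_\sigma(\lambda_e)+C(\varphi_0+\zeta).$$

The proof is in Appendix D. Knowing the causal order and all candidate edges does not avoid this bound.

Theorems 2 and 4 match edge by edge, so they also determine the best F1-score. Let $\mathcal M(\nu)$ be the class of Gaussian models on $d$ variables with in-degree at most $k$ and profile $\nu$. Define

$$F^*(\nu,n)=\sup_{\mathcal A}\ \inf_{P\in\mathcal M(\nu)}\mathbb E\,\mathrm{F1},$$

where $\mathcal A$ ranges over $(\epsilon,\delta)$-differentially private algorithms on $n$ records. These algorithms may depend on $\nu$.

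**Theorem 5 (Optimality for every profile).** *Let $\delta\le(\epsilon/d)^4$. For every $n$ there are a width $h$ and a sample size*

$$n'=\big(kn+n^{3/4}/\epsilon\big)\cdot\operatorname{polylog}(nd/\delta)$$

*with the following property. For every profile $\nu$ of $1\le s\le d/4$ strengths in $(0,1/2]$, and every model in $\mathcal M(\nu)$, `Valley-PC` on $n'$ records has*

$$\mathbb E\,\mathrm{F1}\ge F^*(\nu,n)-C/\sqrt s .$$

For $n\ge\epsilon^{-4}$, the overhead $n'/n$ is $k$ times a polylogarithm.

**Corollary 2.** *Fix $\gamma>0$, $k$, $\epsilon$ and $F\in(0,1)$. Let $\delta=d^{-5}$, $s=\lfloor d/4\rfloor$ and $\lambda_e=\frac12(e/s)^{1/\gamma}$ for $e=1,\dots,s$. Up to polylogarithmic factors, the least $n$ with $F^*(\nu,n)\ge F$ is*

$$d^{\,2/(2+\max\{\gamma,2\})},$$

*and `Valley-PC` attains this rate.*

A valley near zero therefore improves the exponent exactly when the density of strengths vanishes faster than linearly. Appendix E proves Theorem 5 and both corollaries.

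### 4.3 Running Time

`Valley-PC` evaluates $O(d^{k+2})$ statistics, as PC does in the worst case. Algorithm 1 then takes $O(Km)$ evaluations of elementary functions. The categorical statistic is computed from one contingency table, and the Gaussian statistic takes time $n^{O(k)}$. For fixed $k$, the whole algorithm runs in polynomial time.

## 5 Related Work

Kalisch and Bühlmann [2] proved that PC is consistent in high dimensions under strong faithfulness. Uhler et al. [9] showed how often that assumption fails. For private learning of undirected models, Zhang et al. [8] obtained logarithmic sample size under a minimum edge weight.

Several private mechanisms exploit a single gap or a single threshold. Thakurta and Smith [7] release an answer when it is stable, and Zhu and Wang [13] search privately for a large gap in sorted scores. Bun, Steinke and Ullman [14] and Cohen and Lyu [15] pay only for queries that land near a threshold. Given a low-sensitivity test, tools of this kind also yield bounds like the first two rows of Table 1. Fingerprinting lower bounds [16, 17] give square-root rates for distributions chosen to suit the proof. Our contribution is a pair of matching bounds for every profile, with one algorithm attaining all of them.

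We borrow several ideas. Competing with an oracle that knows the multiset of parameters goes back to Robbins [18]. Privately bounding a local sensitivity before using it follows [12, 19]. Lemma 1 is an approximate-privacy form of an information bound of McGregor et al. [20], and we convert information into bias as Russo and Zou [21] do. The Gaussian test is modeled on regression depth [22].

## 6 Conclusion & Future Work

The sample size of private causal graph discovery is governed by the resistance of the profile of edge strengths. This turns the two-peak observation of [4] into a necessary and sufficient condition.

Some gaps remain. Our bounds differ by logarithmic factors, and Theorem 5 also loses a factor $k$. For $n\ll\epsilon^{-4}$, we have not determined whether one algorithm can be optimal for all profiles. Our optimality results concern the skeleton of Gaussian models. For orientations and for the other tests we prove only upper bounds.

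## Potential Broader Impact

Theorem 4 shows that weak edges can prevent a private algorithm from finding strong ones. An edge missing from a privately released graph should therefore not be read as evidence of no effect. Our constants are not optimized, and we have not tested the algorithm empirically.

## A Proof of Privacy

Fix neighboring datasets with scores $x_e$ and $y_e$. Put $\kappa=L/h$ and $\alpha=1+4L/\epsilon\le5L/\epsilon$. Since $m\ge4$, we have $L\ge\ln64$, and hence $4L\le e^L$. By (3),

$$(\kappa\Delta)^2\le\rho h/L,\qquad 2\alpha\kappa\Delta\le10/\sqrt{800}<1. \tag{4}$$

The logarithm of the density of $Y$ is $\kappa$-Lipschitz. Therefore $\ln\psi$ is $\kappa$-Lipschitz, and so is $\ln w_j$, where $w_j(x)=\Pr[x+Y\in I_j]$.

**Survey.** Each $\ln H_j$ has sensitivity at most $\kappa\Delta$. The Rényi divergence between the two surveys is thus at most $\alpha m(\kappa\Delta)^2L\le2\alpha\rho\le\epsilon/4$. By (2), the survey is $(\epsilon/2,e^{-L})$-differentially private.

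Call a survey of the first dataset *good* if all $|\xi_j|\le1$. This fails with probability at most $2me^{-L}\le\delta/8$. A good survey satisfies

$$H_j\le\tilde H_j\le e^2H_j. \tag{5}$$

**Energy.** Fix a good survey, and hence $\psi$. The slope of $g$ on $I_j$ is $a_j=(\sqrt{\mu_j}-\sqrt{\mu_{j-1}})/h$. By step 3, for $j\ge3$,

$$\Delta^2a_j^2\tilde H_j\le\frac{\Delta^2\tilde H_j}{h^2}\cdot\frac{(\mu_j-\mu_{j-1})^2}{\mu_j}\le\frac{\rho}{2L}\cdot\frac{\mu_j-\mu_{j-1}}{\mu_j}\le\frac\rho{2L}\ln\frac{\mu_j}{\mu_{j-1}}.$$

The sum over $j$ is at most $\frac\rho{2L}\ln(4Le^L)\le\rho$.

Jensen's inequality gives $\psi'(x)^2\le\sum_ja_j^2w_j(x)$. For $x$ between $x_e$ and $y_e$, we have $w_j(x)\le e^{\kappa\Delta}w_j(x_e)\le2w_j(x_e)$. Hence

$$\sum_e\big(\psi(x_e)-\psi(y_e)\big)^2\le2\Delta^2\sum_{j\ge3}a_j^2H_j\le2\rho. \tag{6}$$

**Examine.** Step 5 is a post-processing of independent Poisson variables: it reports $e$ when a Poisson variable of mean $\psi(x_e)^2$ is nonzero.

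Write $p=\psi(x_e)$, $q=\psi(y_e)$ and $u=2\ln(p/q)$. Then $|\alpha u|\le1$ by (4). Summing the Poisson series gives

$$(\alpha-1)D_\alpha\big(\mathrm{Poi}(p^2)\,\|\,\mathrm{Poi}(q^2)\big)=q^2\big(e^{\alpha u}-\alpha e^u+\alpha-1\big)\le\tfrac e2\alpha^2q^2u^2 .$$

The inequality holds because the bracket and its derivative vanish at $u=0$, and its second derivative is at most $e\alpha^2$ on this range.

Also $q^2u^2\le4e^{|u|}(p-q)^2$. As $\alpha\ge2$, the divergence is at most $20\alpha(p-q)^2$. By (6), the total over all claims is at most $40\alpha\rho\le\epsilon/4$.

**Composition.** Let $r$ and $r'$ be the probabilities of an output event on the two datasets, given the same survey. For a good survey, (2) gives $r\le\min\{1,e^{\epsilon/2}r'\}+e^{-L}$. Average over the survey of the first dataset, and apply the privacy of the survey to the $[0,1]$-valued function $\min\{1,e^{\epsilon/2}r'\}$. The multiplicative factor is $e^\epsilon$, and the additive term is at most $\delta/8+2e^{-L}\le\delta$. ∎

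## B Proof for Error Bound

Fix a good survey.

A false claim has $x_e\le h$, and $g=e^{-L/2}$ on $(-\infty,2h]$. Therefore

$$\psi(x_e)\le e^{-L/2}+2\sqrt L\,\Pr[Y>h]\le2e^{-L/2}.$$

Some false claim is reported with probability at most $4Ke^{-L}\le\delta$.

Now take a true claim $e$ of strength $\lambda$. We may assume $\lambda>6h$, since otherwise $R_{3h}(\lambda)=0$. Let $J=\lfloor\lambda/h\rfloor-1$. Then $x_e\ge Jh$. Since $g$ is nondecreasing and $\Pr[Y\ge0]=1/2$,

$$\psi(x_e)^2\ge\mu_J/4. \tag{7}$$

For $3\le j\le J$, let $N_j=\nu[(j-3)h,(j+2)h]$. Every claim not counted by $N_j$, true or false, has its score at distance at least $h$ from $I_j$. It contributes at most $e^{-L}$ to $H_j$. Thus $H_j\le N_j+1/16$.

Suppose some $N_j=0$. Then $\tilde H_j\le1/2$ by (5). By (3), the increment at step $j$ is at least $\rho h^2/(L\Delta^2)\ge L^2/h\ge4L$. So $\mu_J=4L$, and (7) gives the claim.

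Otherwise $\tilde H_j\le8N_j$ for all these $j$. Each $t\in[3h,\lambda-3h]$ lies in some $I_j$ with $3\le j\le J$, and then $\nu[t-3h,t+3h]\ge N_j$. It follows that $R_{3h}(\lambda)\le3h^2\sum_{j=3}^J1/N_j$. Consequently

$$\mu_J\ge\min\Big\{4L,\ \frac{\rho h^2}{16L\Delta^2}\sum_{j=3}^J\frac1{N_j}\Big\}\ge\min\Big\{4L,\ \frac{\rho R_{3h}(\lambda)}{48L\Delta^2}\Big\}.$$

Combine this with (7) and $\rho=\epsilon^2/(800L)$. ∎

## C Sensitivity and Accuracy of the Tests

**(a)** For linear functions $U,W$ of a record, let $\hat t(U,W)$ be the average of $\operatorname{sign}(U_r-U_{r'})\operatorname{sign}(W_r-W_{r'})$ over pairs of records. It has sensitivity at most $4/n$. Put $U_a=X_i-a^\top X_S$ and $W_b=X_j-b^\top X_S$. Let $T_{ij|S}$ be the following quantity, capped at $1$:

$$\min_{a,b}\Big(|\hat t(U_a,W_b)|+\max_z|\hat t(U_a,z^\top X_S)|+\max_z|\hat t(W_b,z^\top X_S)|\Big). \tag{8}$$

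Its sensitivity is at most $12/n$.

For Gaussian data, the mean of $\hat t$ is $t(U,W)=\frac2\pi\arcsin\operatorname{corr}(U,W)$, or $0$ if either function is constant. Equivalently, $t=1-\frac2\pi\angle(U,W)$, where angles are taken between centered variables in $L^2$.

Let $U^*,W^*$ be the residuals of $X_i,X_j$ after regression on $X_S$. The largest correlation of $U_a$ with a linear function of $X_S$ is $\sin\angle(U_a,U^*)$. With $t$ in place of $\hat t$, the bracket in (8) therefore equals

$$|t(U_a,W_b)|+\tfrac2\pi\angle(U_a,U^*)+\tfrac2\pi\angle(W_b,W^*).$$

By the triangle inequality for angles, this is at least $|t(U^*,W^*)|=\tau_{ij|S}$. Equality holds at the residuals. Hence $|T_{ij|S}-\tau_{ij|S}|\le3\sup|\hat t-t|$, where the supremum is over linear functions of these at most $k+2$ variables.

The statistic $\hat t$ is an average of empirical means over $\lfloor n/2\rfloor$ disjoint pairs of records. The level sets of a product of two signs of linear forms have VC dimension $O(k)$. The VC inequality [23] gives $\mathbb E\sup|\hat t-t|\le C\sqrt{k/n}$. The bounded differences inequality and a union bound over $(i,j,S)$ give the stated accuracy.

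Each of $a,b,z$ affects (8) only through its face in an arrangement of at most $\binom n2$ hyperplanes in dimension at most $k$. So (8) can be evaluated in time $n^{O(k)}$.

**(b)** For a law $p$ of $(X_i,X_j,X_S)$, let $q(p)(x,y,z)=p(x,z)p(y,z)/p(z)$, with $0/0=0$. Along the segment from $p$ to $p'$, the derivative of $q$ is a sum of three terms, each of $\ell_1$ norm at most $\|p-p'\|_1$. Hence $\frac12\|p-q(p)\|_1$ is $2$-Lipschitz in $\ell_1$.

Evaluate it at the empirical law $\hat p$. Replacing a record moves $\hat p$ by at most $2/n$, and $\mathbb E\|\hat p-p\|_1\le\sqrt{\ell^{k+2}/n}$. Bounded differences and a union bound finish the proof.

**(c)** Run the test on $B$ disjoint blocks. Subtract $a$ from the fraction of rejections and take the positive part. One record affects one block, and Hoeffding's inequality with a union bound gives the accuracy. ∎

## D Proof of the Lower Bound

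Write $\hat G$ for the reported skeleton. Number the variables in topological order, and now let $X_j,Z_j\in\mathbb R^n$ denote whole columns. Constants may depend on $V$.

**Lemma 1.** *Under every assignment $\omega$, the mutual information $I(\hat G;X_1,\dots,X_d)$ is at most $Cn\epsilon^2$.*

*Proof.* The records are independent. So the information is at most the sum, over records, of the information between $\hat G$ and that record given all the others.

Fix the other records. Let $Q$ be the output law for one fixed value of the remaining record, and let $P$ be the law for any other value. Let $\tilde Q$ mix $Q$ with the uniform law on graphs, giving the latter weight $\zeta$. It suffices to show $\mathrm{KL}(P\|\tilde Q)\le C\epsilon^2$.

Write this divergence as $\sum\tilde Q\,f(P/\tilde Q)$, with $f(z)=z\ln z-z+1$. Note that $Q\le e^\epsilon\tilde Q$. We split the sum into three parts.

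- Where $|\ln(P/\tilde Q)|\le3\epsilon$, we have $f\le C\epsilon^2$.
- Let $E=\{P>e^{3\epsilon}\tilde Q\}$. Privacy gives $P(E)\le e^{2\epsilon}\tilde Q(E)+\zeta\le e^{-\epsilon}P(E)+\zeta$, so $P(E)\le2\zeta/\epsilon$. This set contributes at most $(2\zeta/\epsilon)\ln(2^{d^2}/\zeta)\le C\epsilon^2$.
- Let $E'=\{P<e^{-3\epsilon}\tilde Q\}$. Privacy gives $\tilde Q(E')\le e^\epsilon P(E')+2\zeta\le e^{-2\epsilon}\tilde Q(E')+2\zeta$. Since $f\le1$ here, this set contributes at most $4\zeta/\epsilon\le C\epsilon^2$. ∎

For a label $e$, compute $I(\hat G;X_j\mid X_{<j})$ under $\omega$, where $j$ is the head of slot $\omega(e)$. Let $\mathcal I_e$ be its average over $\omega$. The heads are distinct, so the chain rule and Lemma 1 give $\sum_e\mathcal I_e\le Cn\epsilon^2$. Put

$$u_e=\sqrt{\varphi_e+\zeta},\qquad \eta_e=n\sigma^2\mathcal I_e+\zeta .$$

Choose the constant in $n\ge C\ln(d/\epsilon)$ so that $n\sigma\ge1$. Since $d\zeta\le\epsilon^2$,

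$$\sum_e\eta_e\le Cn^2\sigma^2\epsilon^2. \tag{9}$$

**Lemma 2 (Exchange).** *If $|\lambda_e-\lambda_f|\le8\sigma$, then $u_f\le Cu_e$ and $|u_f-u_e|\le C(\sqrt{\eta_e}+\sqrt{\eta_f})$.*

*Proof.* Assume $e\ne f$. Fix $\omega$, and obtain $\omega'$ by exchanging the two labels. Let $A$ be the event that slot $\omega(e)=\omega'(f)$ is reported. Averaged over $\omega$, the probabilities $P_\omega(A)$ and $P_{\omega'}(A)$ are $\varphi_e$ and $\varphi_f$.

*The likelihood ratio.* Let $j<l$ be the heads of the two slots. Only their conditional laws change, so $dP_{\omega'}/dP_\omega=\Lambda_j\Lambda_l$, where

$$\ln\Lambda_j=\theta\langle X_i,Z_j\rangle-\tfrac12\theta^2\|X_i\|^2.$$

Here $i$ is the tail of the slot, $Z_j$ is the residual under $\omega$, and $\theta$ is the change in weight, so $|\theta|\le8\pi\sigma$. Every statement about $j$ in the next two paragraphs also applies to $l$.

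Let $v_j=\theta^2\|X_i\|^2$. Given $X_{<j}$, the variable $\ln\Lambda_j$ is normal with variance $v_j$. Its mean is $-v_j/2$ under $\omega$ and $v_j/2$ under $\omega'$. Let $v=4Vn(8\pi\sigma)^2$. Under either assignment, a chi-square tail bound gives $\Pr[v_j>v]\le e^{-n/2}\le\zeta$. When $v_j\le v$, the conditional probability that $|\ln\Lambda_j|>1$ is at most $2e^{-1/(8v)}\le\zeta$, provided $c_0$ is small enough.

*Truncation.* Let $\bar\Lambda_j=\Lambda_j$ if $v_j\le v$ and $|\ln\Lambda_j|\le1$, and let $\bar\Lambda_j=1$ otherwise. Under $\omega$ and given $X_{<j}$, its mean is within $\zeta$ of $1$. It is also conditionally sub-Gaussian with variance proxy $Cv$: it is constant if $v_j>v$, and otherwise $|\bar\Lambda_j-1|\le2|\ln\Lambda_j|$.

Let $B$ be the event that either factor is truncated. Then

$$\mathbb E_\omega|\Lambda_j\Lambda_l-\bar\Lambda_j\bar\Lambda_l|\le P_{\omega'}(B)+e^2P_\omega(B)\le C\zeta.$$

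Hence $P_{\omega'}(A)\le e^2P_\omega(A)+C\zeta$. Averaging over $\omega$ proves the first claim.

*The difference.* The same estimate gives

$$P_{\omega'}(A)-P_\omega(A)=\mathbb E_\omega\big[\mathbf 1_A(\bar\Lambda_j-1)\big]+\mathbb E_\omega\big[\mathbf 1_A\bar\Lambda_j(\bar\Lambda_l-1)\big]+O(\zeta). \tag{10}$$

We use the transportation inequality [23]: if $W$ is sub-Gaussian with variance proxy $b$ under $P$, then $|\mathbb E_QW-\mathbb E_PW|\le\sqrt{2b\,\mathrm{KL}(Q\|P)}$ for every $Q$.

For the second term of (10), condition on $X_{<l}$. This fixes $\bar\Lambda_j$, which is at most $3$. Let $p=P_\omega(A\mid X_{<l})$. Let $\mathcal K$ be the KL divergence of the law of $X_l$ given $(A,X_{<l})$ from its law given $X_{<l}$. The conditional expectation is at most $Cp\sqrt{v\mathcal K}+C\zeta$ in absolute value.

Averaging over $X_{<l}$ and $\omega$, we have $\mathbb E\,p=\varphi_e$. Since $A$ is determined by $\hat G$ and $\omega$, we also have $\mathbb E[p\mathcal K]\le\mathcal I_e+\mathcal I_f$. The first term of (10) is handled in the same way, by conditioning on $X_{<j}$. By Cauchy–Schwarz,

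$$|\varphi_f-\varphi_e|\le C\sqrt{n\sigma^2\varphi_e(\mathcal I_e+\mathcal I_f)}+C\zeta.$$

The second claim follows from $|u_f-u_e|\le|\varphi_f-\varphi_e|/u_e$. ∎

**Proof of Theorem 4.** If $\lambda_e<4\sigma$, Lemma 2 gives $u_e\le Cu_0$, which suffices. Otherwise choose $r\ge0$ with $4(r+1)\sigma\le\lambda_e<4(r+2)\sigma$. We may assume $R_\sigma(\lambda_e)<\infty$.

For $i=0,\dots,r$, choose $t_i\in[(4i+1)\sigma,(4i+2)\sigma]$ to maximize $N_i=\nu[t_i-\sigma,t_i+\sigma]$. These ranges are disjoint, have length $\sigma$, and lie in $[\sigma,\lambda_e-\sigma]$. So every $N_i$ is positive, and

$$\sum_{i=0}^r\frac1{N_i}\le\frac{R_\sigma(\lambda_e)}{\sigma^2}. \tag{11}$$

Let $W_i$ be the set of labels counted by $N_i$. Their values lie in $[4i\sigma,(4i+3)\sigma]$, so the sets $W_i$ are disjoint. Let $U_i$ be the average of $u_f$ over $W_i$, and let $E_i=\sum_{f\in W_i}\eta_f$.

Lemma 2 applies to every pair in $W_{i-1}\times W_i$. Averaging over these pairs and using Jensen's inequality,

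$$|U_i-U_{i-1}|\le C\Big(\sqrt{E_{i-1}/N_{i-1}}+\sqrt{E_i/N_i}\Big).$$

Sum over $i$, and apply Cauchy–Schwarz with (9) and (11):

$$(U_r-U_0)^2\le C\Big(\sum_iE_i\Big)\Big(\sum_i\frac1{N_i}\Big)\le Cn^2\epsilon^2R_\sigma(\lambda_e).$$

Finally, the first claim of Lemma 2 gives $u_e\le CU_r$ and $U_0\le Cu_0$. Hence $\varphi_e\le u_e^2\le Cn^2\epsilon^2R_\sigma(\lambda_e)+Cu_0^2$. ∎

## E Proofs of Optimality and the Rates

**Proof of Theorem 5.** The function $F^*(\nu,n)$ is nondecreasing in $n$, so we may assume $n\ge C\ln(d/\epsilon)$. Take $\sigma$ from Theorem 4 with $V=1$, and let $C_1$ be the constant in its conclusion. Define

$$y=\frac1s\sum_{e=1}^s\min\{1,\ C_1n^2\epsilon^2R_\sigma(\lambda_e)\},\qquad f(x)=\frac{2x}{1+x}.$$

For $x\ge0$, the function $f$ is increasing, concave and $2$-Lipschitz, with $f''\ge-4$. We always have $\mathrm{F1}\le f(\mathrm{TP}/s)$, with equality if $\mathrm{FP}=0$.

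*Any algorithm.* Take $s+1$ disjoint slots and no other edges, and relabel the $d$ variables uniformly at random. After the slot of weight $0$ is deleted, every resulting model lies in $\mathcal M(\nu)$.

Given a private algorithm, replace any output with more than $d^{3/2}$ edges by the empty graph. This preserves privacy and lowers F1 by at most $2s/d^{3/2}\le d^{-1/2}$. Apply Theorem 4, treating the relabeling as part of the algorithm.

The $d-2s\ge d/2$ isolated variables are exchangeable, so $\varphi_0\le d^{3/2}/\binom{d-2s}{2}\le Cd^{-1/2}$. Therefore $\mathbb E\,\mathrm{TP}/s\le y+Cd^{-1/2}$. Jensen's inequality gives

$$F^*(\nu,n)\le f(y)+Cd^{-1/2}. \tag{12}$$

*Valley-PC.* Take $h=\sigma/3$ and $n'=\lceil C(knL^2+n^{3/4}L^3/\epsilon)\rceil$. Since $\ln(d/\epsilon)\le L$, condition (3) holds with $\Delta=12/n'$. By Theorem 3(a), the scores are $h$-accurate with probability at least $1-\delta$.

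The exponent in Theorem 2 is then at least $L\min\{1,C_1n^2\epsilon^2R_\sigma(\lambda_e)\}$. For $x\in[0,1]$, concavity gives $1-e^{-Lx}\ge(1-e^{-L})x$. Given accurate scores and a good survey, $\mathrm{TP}/s$ thus has mean at least $y-\delta$. Its variance is at most $1/(4s)$, because the coins are independent.

Using $f''\ge-4$, and subtracting the probabilities of the failure events,

$$\mathbb E\,\mathrm{F1}\ge f(y)-\frac1{2s}-C\delta.$$

Comparing with (12) proves the theorem. ∎

**Proof of Corollary 1.** The rescaled scores have sensitivity $12/(\lambda n)$. The assumed sample size ensures (3) for $h=1/12$, and it makes the scores $h$-accurate with probability at least $1-\delta$.

Let $\sigma=1/4$, and let $N(t)=\nu[t-\sigma,t+\sigma]$ for the rescaled profile. For $t<3/4$, only the weak edges are counted, so $\int_{1/4}^{3/4}N(t)\,dt\le2\sigma w$. Cauchy–Schwarz gives $R_\sigma(1)\ge1/(8w)$.

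The exponent in Theorem 2 is therefore $L$ for every edge of rescaled strength $1$. Some such edge is missed with probability at most $Ke^{-L}\le\delta$. Adding the three other failure probabilities gives $4\delta$. ∎

**Proof of Corollary 2.** Let $\bar\gamma=\max\{\gamma,2\}$. Let $n$ be within a polylogarithmic factor of $d^{2/(2+\bar\gamma)}$, and let $\sigma$ be within a polylogarithmic factor of $n^{-1/2}$.

For $\sigma\le t\le1/2-\sigma$, we have $\nu[t-\sigma,t+\sigma]\asymp s\sigma t^{\gamma-1}$. Rounding is negligible because $s\sigma^{\max\{\gamma,1\}}\to\infty$. For fixed $\lambda\in(0,1/2]$, it follows that

$$n^2R_\sigma(\lambda)\asymp\frac{n^2}{s}\int_\sigma^{\lambda-\sigma}t^{1-\gamma}\,dt,$$

which equals $n^{(2+\bar\gamma)/2}/d$ up to polylogarithmic factors.

Take $n$ smaller than $d^{2/(2+\bar\gamma)}$ by a sufficiently large polylogarithmic factor, with $\sigma$ from Theorem 4. Then $n^2R_\sigma(1/2)\to0$. Resistance is nondecreasing in $\lambda$, so (12) gives $F^*(\nu,n)\to0$. The same holds for all smaller $n$.

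Now take $n$ larger than $d^{2/(2+\bar\gamma)}$ by such a factor, and let $h$ be the accuracy in Theorem 3(a). Condition (3) holds for large $d$. For any fixed $\lambda$, Theorem 2 shows that `Valley-PC` reports all edges of strength at least $\lambda$ and no false edge, with probability tending to $1$. The remaining edges form a fraction at most $(2\lambda)^\gamma$ of the total. Choosing $\lambda$ small enough gives expected F1 at least $F$. ∎
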